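\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\title[Entropy power of free convolutions]{The sharp entropy power inequality for the Shannon entropy of free convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bxp}{\boxplus}
\newcommand{\bxd}{\boxdot}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\ud}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{Th}{Theorem}[section]
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{abstract}
We prove an entropy power inequality for the Shannon entropy $h$ of a free additive convolution: if $\mu_1,\dots,\mu_n$ are probability measures on the real line with finite variance, then
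$$e^{2h(\mu_1\bxp\cdots\bxp\mu_n)}\ \ge\ \frac{2\pi}{e^2}\sum_{i=1}^n e^{2h(\mu_i)}.$$
The constant is the largest that works for every $n$, and it is approached by free convolutions of many Gaussians. The same constant is optimal for free compressions of measures with finite variance. The proof expresses the entropy through the branches of the inverse Cauchy transform, which may be multi-valued. This leads to an inequality for superharmonic functions on a half plane. Under a monotonicity condition, that inequality follows from a comparison with the free compressions of the Gaussian. The condition is then removed by means of a Hele-Shaw flow, which is shown to preserve it by a hyperbolic reflection.
\end{abstract}

\maketitle

\section{Introduction}

We give a sharp lower bound on how far free additive convolution spreads out a density, as measured by Shannon entropy. For a probability measure $\mu$ on $\R$ with finite variance and density $\rho$, the entropy and the entropy power are
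$$h(\mu)=-\int\rho\log\rho\ud x\in[-\infty,\infty),\qquad N(\mu)=e^{2h(\mu)}.$$
If $\mu$ has no density then $h(\mu)=-\infty$ and $N(\mu)=0$. We write $\bxp$ for free additive convolution. For $\alpha\in(0,1]$, the free compression $\alpha\bxd\mu$ is the measure with $R$-transform $R_\mu(\alpha y)$ \cite{NS}.

\begin{Th}\label{main}
Let $\mu_1,\dots,\mu_n$ and $\mu$ be probability measures on $\R$ with finite variance, and let $\alpha\in(0,1]$. Then
\begin{align}
N(\mu_1\bxp\cdots\bxp\mu_n)&\ \ge\ \frac{2\pi}{e^2}\,\bigl(N(\mu_1)+\dots+N(\mu_n)\bigr),\label{epi}\\
N(\alpha\bxd\mu)&\ \ge\ \frac{2\pi}{e^2}\,\alpha\,N(\mu).\label{epicomp}
\end{align}
Each inequality is strict when its right side is positive. No larger constant is valid for all $n$ in \eqref{epi}, or for all $\alpha$ in \eqref{epicomp}.
\end{Th}

Let $\mu_G$ and $\mu_S$ be the Gaussian and semicircle distributions with mean zero and variance one. The constant $2\pi/e^2=0.8503\ldots$ equals $N(\mu_S)/N(\mu_G)=e^{-2\delta}$, where
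$$\delta=h(\mu_G)-h(\mu_S)=1-\tfrac12\log 2\pi .$$
For classical convolution, the Shannon--Stam inequality \cite{Stam} holds with constant one. A loss is unavoidable for $\bxp$, because the free central limit theorem turns Gaussians into a semicircle. Theorem~\ref{main} says that no choice of summands with finite variance loses more than this.

The closest earlier result is Voiculescu's theorem that free convolution does not increase any $L^p$ norm of a density \cite[Proposition 4.7]{V93}. Its limit as $p\to1$ bounds the left side of \eqref{epi} by the largest single $N(\mu_i)$. We are not aware of an earlier inequality of the form \eqref{epi} with any positive constant independent of $n$.

Much more is known for the \emph{free} entropy, which is $\iint\log|x-x'|\ud\mu\ud\mu$ up to a constant. Szarek and Voiculescu \cite{SV} proved an entropy power inequality for it. Its monotonicity in the central limit theorem and under normalized compression was proved in \cite{Shl,ST}, and finite free versions appear in \cite{GSS}. These results do not give a lower bound for $h$. Indeed, free entropy dominates $h$ up to an additive constant \cite{CL}, and it can be finite for a singular measure. Constants smaller than one are familiar from the classical inequalities for R\'enyi entropies \cite{BC}.

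\subsection{Profiles and the main idea}

Our starting point is the numerical method of Olver and Nadakuditi \cite{ON}. They work with the Cauchy transform
$$G_\mu(z)=\int\frac{\ud\mu(x)}{z-x},$$
which maps the lower half plane $\C^-$ into the upper half plane $\C^+$, and with its functional inverse. For regular measures with a single-valued inverse, they decide whether a point $y$ belongs to the image of $G_{\mu\bxp\nu}$ by testing the sign of
$$\Im\bigl(G_\mu^{-1}(y)+G_\nu^{-1}(y)-1/y\bigr).$$
In general the inverse is multi-valued; see \cite{CO} for bounds on the number of branches. We sum the imaginary parts over all the branches, and keep the size of this sum as well as the outcome of the sign test.

Throughout, we write
$$y=t+is=re^{i\theta}\in\C^+,\qquad P(y)=-\Im\frac1y=\frac{s}{r^2},\qquad \ud m=\frac{\ud r\ud\theta}{\pi r}.$$
Counting solutions with multiplicity, we set
\begin{equation}\label{phimu}
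\phi_\mu(y)=1-\frac1{P(y)}\sum_{z\in\C^-:\ G_\mu(z)=y}|\Im z| .
\end{equation}
In this notation the test of \cite{ON} reads $\phi_\mu(y)+\phi_\nu(y)<1$. We will work with the following class of functions.

\begin{Def}\label{profile}
A \emph{profile} is a function $\phi:\C^+\to[0,1]$ such that
\begin{enumerate}
\item[(i)] $P\phi$ is superharmonic;
\item[(ii)] $\phi\le Cr^2$ for some constant $C$;
\item[(iii)] $\phi=1$ for all large $r$.
\end{enumerate}
We set $\cH(\phi)=\int(\phi-\one_{r>1})\ud m$. A profile is \emph{monotone} if it is invariant under $\theta\mapsto\pi-\theta$ and non-increasing in $\theta$ on $(0,\pi/2]$.
\end{Def}

If $\phi$ is a profile, then so are $\phi(\lambda\,\cdot)$ for $\lambda>0$ and $\min(1,k\phi)$ for $k\ge1$. For compactly supported measures with bounded Cauchy transform, we will see that $\phi_\mu$ is almost everywhere equal to a profile, that $h(\mu)-\cH(\phi_\mu)$ is constant, and that the free operations act as in Table~\ref{tab}.

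\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Operation & $R$-transform & Profile\\
\midrule
$\mu\bxp\nu$ & $R_\mu+R_\nu$ & $\phi_{\mu\bxp\nu}\ge\min(1,\phi_\mu+\phi_\nu)$\\
$\mu^{\bxp k}$, $k\ge1$ & $kR_\mu$ & $\phi_{\mu^{\bxp k}}\ge\min(1,k\phi_\mu)$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Free operations on compactly supported measures with bounded Cauchy transform. The inequalities hold almost everywhere.}\label{tab}
\end{table}

Both parts of Theorem~\ref{main} then reduce to one statement about a single function.

\begin{Th}\label{core}
For each real $k\ge1$ there is a number $\delta_k<\delta$, given by \eqref{deltak}, such that every profile $\phi$ satisfies
\begin{equation}\label{coreineq}
\cH\bigl(\min(1,k\phi)\bigr)\ \ge\ \cH(\phi)+\tfrac12\log k-\delta_k .
\end{equation}
\end{Th}

To prove this, we integrate $\min(1,k\phi)$ along dilates of the curve traced by the Cauchy transform of $\mu_G^{\bxp k}$. Up to scale, this measure is the free compression of the Gaussian that is computed in \cite{ON}. The result is \eqref{coreineq} with the wrong angular weight on its left side. An exact identity shows that this error has a favourable sign when $\phi$ is monotone. The longer part of the proof shows that monotone profiles are the worst case.

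Section~\ref{sec:inv} relates entropy to the inverse Cauchy transform. Section~\ref{sec:gauss} proves \eqref{coreineq} for monotone profiles. Section~\ref{sec:HS} introduces a Hele-Shaw flow and shows that it preserves monotonicity, and Section~\ref{sec:general} uses it to prove Theorem~\ref{core}. The next two sections treat free addition and free compression. Supporting facts about the Gaussian and the obstacle problem are in the appendices.

\section{Entropy and the inverse Cauchy transform}\label{sec:inv}

\begin{Def}
A probability measure is \emph{tame} if it has compact support and its Cauchy transform is bounded on $\C^-$.
\end{Def}

A measure with a smooth, compactly supported density is tame, and a tame measure has a bounded density. The sum in \eqref{phimu} is a Nevanlinna counting function. The next proof adapts Littlewood's inequality and the usual change of variables for such functions; compare \cite{Shapiro}.

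\begin{propo}\label{entropyformula}
If $\mu$ is tame, then $0\le\phi_\mu\le1$, the function $\phi_\mu$ agrees almost everywhere with a profile, and
$$h(\mu)=\cH(\phi_\mu)+\log(2\pi/e).$$
\end{propo}

\begin{proof}
Write $G=G_\mu$, and let $\Sigma(y)$ be the sum in \eqref{phimu}. Take finitely many solutions $z_j$ of $G(z)=y$. Comparison with the Green function of $\C^-$ gives
$$\log\left|\frac{G(z)-\bar y}{G(z)-y}\right|\ \ge\ \sum_j\log\left|\frac{z-\bar z_j}{z-z_j}\right|,\qquad z\in\C^- .$$
Put $z=-i\eta$, multiply by $\eta/2$ and let $\eta\to\infty$. This gives $P(y)\ge\sum_j|\Im z_j|$, so $0\le\Sigma\le P$.

For $\eta>0$, the sum $\sum_{G(z)=y}(|\Im z|-\eta)_+$ is locally finite and continuous in $y$. Away from isolated critical values it is locally a sum of positive parts of harmonic functions, so it is subharmonic. Letting $\eta\downarrow0$ shows that $P\phi_\mu=P-\Sigma$ is superharmonic as a distribution. For small $y$ there is a solution $z=1/y+R_\mu(y)$ with $|\Im R_\mu(y)|\le Cs$, which gives (ii). Boundedness of $G$ gives (iii).

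For $\epsilon>0$ define
\begin{equation}\label{Phi}
\Phi_\epsilon(u)=\bigl(u\log(u/\epsilon)-u+\epsilon\bigr)\one_{u>\epsilon},\qquad\text{so that}\qquad\Phi_\epsilon''(u)=\one_{u>\epsilon}/u .
\end{equation}
The function $\Phi_\epsilon(\Im G)$ vanishes off a bounded set, and its Laplacian is $\Phi_\epsilon''(\Im G)|G'|^2$. Apply the formula $f(\eta_0)=\int_{\eta_0}^\infty(\eta-\eta_0)f''(\eta)\ud\eta$ to
$$f(\eta)=\int\Phi_\epsilon(\Im G(x-i\eta))\ud x.$$
Let $\eta_0\downarrow0$ and substitute $y=G(z)$. With $\rho$ the density of $\mu$, we obtain
$$\frac1\pi\int\Phi_\epsilon(\pi\rho)\ud x=\frac1\pi\iint_{s>\epsilon}\frac{\Sigma(y)}{s}\ud t\ud s=\int_{s>\epsilon}(1-\phi_\mu)\ud m .$$
As $\epsilon\to0$, the left side is $-h(\mu)+\log(\pi/\epsilon)-1+o(1)$. Since
$$m\{s>\epsilon,\ r<1\}=\frac1\pi\int_0^\pi\log_+\frac{\sin\theta}{\epsilon}\ud\theta=-\log2\epsilon+o(1),$$
the right side is $-\log 2\epsilon-\cH(\phi_\mu)+o(1)$.
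\end{proof}

For example, $G_{\mu_S}^{-1}(y)=y+1/y$ gives $\phi_{\mu_S}=\min(1,r^2)$. Thus $h(\mu_S)=\log2\pi-\frac12$ and $N(\mu_S)=4\pi^2/e$.

\begin{propo}\label{subadd}
If $\mu$ and $\nu$ are tame and $k\ge1$, then $\mu\bxp\nu$ and $\mu^{\bxp k}$ are tame, and the inequalities of Table~\ref{tab} hold almost everywhere.
\end{propo}

\begin{proof}
By subordination \cite{V93,B98,BB07}, there are analytic self-maps $\omega_1,\omega_2$ of $\C^-$ with
$$G_{\mu\bxp\nu}=G_\mu\circ\omega_1=G_\nu\circ\omega_2,\qquad\omega_1(z)+\omega_2(z)=z+1/G_{\mu\bxp\nu}(z).$$
In particular the compactly supported measure $\mu\bxp\nu$ is tame.

Fix $y$ outside the countable set of critical values of $G_{\mu\bxp\nu}$. List the numbers $|\Im w|/P(y)$ as $(a_i)$ for the solutions of $G_\mu(w)=y$, and as $(b_j)$ for those of $G_\nu(w)=y$. Each list has sum at most one. A solution $z$ of $G_{\mu\bxp\nu}(z)=y$ is determined by the pair $(\omega_1(z),\omega_2(z))$. Therefore
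$$1-\phi_{\mu\bxp\nu}(y)\le\sum_{i,j}(a_i+b_j-1)_+ .$$
Any two pairs with $a_i+b_j>1$ share their first or their second index, since otherwise $\sum a_i+\sum b_j>2$. Hence all such pairs have the same $i$, or all have the same $j$. As $a_i,b_j\le1$, the last sum is then at most $(\sum a_i+\sum b_j-1)_+$. This is the first inequality.

For powers, there is an analytic self-map $\omega$ of $\C^-$ with $G_{\mu^{\bxp k}}=G_\mu\circ\omega$ and $k\omega(z)=z+(k-1)/G_{\mu^{\bxp k}}(z)$ \cite{BB04}. In the same way,
$$1-\phi_{\mu^{\bxp k}}\le\sum_i(ka_i-k+1)_+\le\Bigl(k\sum_ia_i-k+1\Bigr)_+=(1-k\phi_\mu)_+ .\qedhere$$
\end{proof}

\section{Monotone profiles and compressions of the Gaussian}\label{sec:gauss}

In this section $G$ is the Cauchy transform of $\mu_G$, extended continuously from $\C^-$ to $\C^-\cup\R$, and
$$T(z)=z-\frac1{G(z)}=-\frac{G'(z)}{G(z)}.$$
By Proposition~\ref{gaussfacts}, $T$ is the Cauchy transform of a symmetric measure $\nu_1$ with variance $2$ and positive density $P(G(x))/\pi$.

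For $k>1$, let $\nu_k$ be the free convolution of $\nu_1$ with the centred semicircle of variance $k-1$. We use Biane's description of this measure \cite{B97}. There is a continuous injective map $\omega$ on $\C^-\cup\R$, analytic from $\C^-$ to $\C^-$, such that
\begin{equation}\label{omega}
\omega(z)+(k-1)T(\omega(z))=z,\qquad G_{\nu_k}=T\circ\omega,
\end{equation}
and $\Re\omega$ is increasing on $\R$. Moreover $\omega(x)$ is non-real for every real $x$, because $\int(u-x')^{-2}\ud\nu_1(x')=\infty$ for every real $u$. Symmetry gives $\omega(-x)=-\overline{\omega(x)}$, and boundedness of $T$ gives $\omega(z)=z+O(1)$. For $k=1$ we take $\omega(z)=z$.

Define $Y(x)=G(\omega(x))\in\C^+$ for real $x$. The imaginary parts of \eqref{omega} and of $T(\omega)=\omega-1/Y$ show that $\nu_k$ has density
\begin{equation}\label{density}
\frac1\pi\Im T(\omega(x))=\frac{P(Y(x))}{k\pi}.
\end{equation}
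Since $|Y(x)|$ is comparable to $1/(1+|x|)$, the function $\log|Y|$ is $\nu_k$-integrable. We set
\begin{equation}\label{deltak}
\delta_k=\delta+\frac12\int\log\bigl(k|Y|^2\bigr)\ud\nu_k .
\end{equation}

\begin{remark}
The function $G\circ\omega$ is the Cauchy transform of $\mu_G^{\bxp k}$. The link between convolution powers and convolution with a semicircle that appears in \eqref{omega} is due to Belinschi and Nica \cite{BN}. The measure $\nu_1$ and the identity $T=-G'/G$ appear in \cite{Kerov,BBLS}.
\end{remark}

\begin{lem}\label{three}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] Every profile satisfies $\int\min(1,k\phi(Y))\ud\nu_k\ge\int\phi(G)\ud\nu_1$.
\item[(b)] Under $\nu_1$, the angle $\arg G$ is uniform on $(0,\pi)$. For $x\ge0$,
$$\pi\,\nu_k((x,\infty))\le\arg Y(x)\le\pi/2 .$$
\item[(c)] $\int\log|G|\ud\nu_1=-\delta$, so that $\delta_1=0$. Also $\delta_k<\delta$.
\end{enumerate}
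\end{lem}

\begin{proof}
We use the following fact twice. An analytic map $\C^-\to\C^+$ that is asymptotic to $1/z$ as $z\to-i\infty$ is the Cauchy transform of a probability measure. If it extends continuously to $\R$, then its imaginary part has integral $\pi$ there.

(a) We may assume $k>1$. The function
$$v=\min\bigl((P\phi)\circ G,\ \Im T\bigr)$$
is non-negative and superharmonic on $\C^-$, and lower semicontinuous on $\C^-\cup\R$. It therefore dominates its Poisson integral:
$$v(\omega(x))\ \ge\ \frac1\pi\int v(u)\,\Im\frac1{\omega(x)-u}\ud u .$$
Integrate in $x$, and apply the fact above to $1/(\omega-u)$. This gives $\int v(\omega(x))\ud x\ge\int v(u)\ud u$. By \eqref{density}, the two sides are $\pi$ times those in (a).

(b) Differentiating \eqref{omega} and using $T=-G'/G$, we find
$$\frac{\ud}{\ud z}\Bigl[-\log G(\omega)+\frac{k-1}2\,T(\omega)^2\Bigr]=T(\omega)\bigl(1+(k-1)T'(\omega)\bigr)\omega'=T(\omega).$$
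Integrate along the real axis and take imaginary parts. Since $\arg Y$ and $T(\omega)$ tend to zero at $+\infty$,
\begin{equation}\label{exact}
\pi\,\nu_k((x,\infty))=\arg Y(x)-(k-1)\,\Re T(\omega(x))\,\Im T(\omega(x)).
\end{equation}
For $k=1$ this is the first claim. For $x\ge0$ we have $\Re\omega(x)\ge0$, so $\Re T(\omega(x))\ge0$ and $\Re Y(x)\ge0$ by Proposition~\ref{gaussfacts}. This gives the second claim.

(c) On the real axis, $|G|\sin\arg G=\sqrt{\pi/2}\,e^{-x^2/2}$. By (b), and because $\nu_1$ has variance $2$,
$$\int\log|G|\ud\nu_1=\tfrac12\log\tfrac\pi2-1+\log2=-\delta .$$
By \eqref{density} and the fact above, $\int k|Y|^2\ud\nu_k=\frac1\pi\int\Im Y\ud x=1$. As $|Y|$ is not constant, Jensen's inequality gives $\delta_k<\delta$.
\end{proof}

\begin{propo}\label{monotonecase}
Inequality \eqref{coreineq} holds for every monotone profile.
\end{propo}

\begin{proof}
Let $\psi=\min(1,k\phi)$. Define the bounded function
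$$f_\psi(\theta)=\int_0^\infty\bigl(\psi(re^{i\theta})-\one_{r>1}\bigr)\frac{\ud r}r,$$
and define $f_\phi$ in the same way. The average of $f_\psi$ over $(0,\pi)$ is $\cH(\psi)$, and
$$\int_0^\infty\bigl(\psi(\lambda y)-\one_{\lambda>1}\bigr)\frac{\ud\lambda}\lambda=f_\psi(\arg y)+\log|y| .$$
Apply Lemma~\ref{three}(a) to $\phi(\lambda\,\cdot)$, subtract $\one_{\lambda>1}$ from both sides and integrate against $\ud\lambda/\lambda$. Fubini's theorem applies because $\log|Y|$ and $\log|G|$ are integrable. Using parts (b) and (c), we get
$$\int f_\psi(\arg Y)\ud\nu_k+\int\log|Y|\ud\nu_k\ \ge\ \cH(\phi)-\delta .$$
The second integral equals $\delta_k-\delta-\frac12\log k$.

Since $\phi$ is monotone, $f_\psi$ is symmetric about $\pi/2$ and non-increasing on $(0,\pi/2]$. By Lemma~\ref{three}(b),
$$\int f_\psi(\arg Y)\ud\nu_k\le2\int_0^\infty f_\psi\bigl(\pi\nu_k((x,\infty))\bigr)\ud\nu_k(x)=\cH(\psi).\qedhere$$
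\end{proof}

\section{A Hele-Shaw flow that preserves monotonicity}\label{sec:HS}

\subsection{Expansion of a set}

Let $B_a=\{y\in\C^+:|y|<a\}$.

\begin{Def}
A measurable set $E$ is \emph{standard} if $B_a\subset E\subset B_b$ for some $0<a<b$. Its \emph{mean logarithmic radius} is
$$L(E)=\int(\one_E-\one_{B_1})\ud m.$$
A \emph{monotone domain} is an open standard set of the form $\{\log r<\ell(\theta)\}$, where $\ell(\pi-\theta)=\ell(\theta)$ and $\ell$ is non-decreasing on $(0,\pi/2]$.
\end{Def}

For $E$ standard and $\kappa>1$, Proposition~\ref{obstacle} provides a continuous, compactly supported function $W\ge0$ on $\C^+\cup\R$, vanishing on $\R$, with
\begin{equation}\label{Weq}
\Delta W=\frac{\one_{E^\kappa}-\kappa\one_E}{s},\qquad E^\kappa:=\{W>0\}.
\end{equation}
We call $E^\kappa$ the \emph{expansion} of $E$, and put $E^1=E$. It is a standard set. Expansion is increasing in $E$ and in $\kappa$, and it commutes with dilations and with bounded increasing unions. This is a weighted form of partial balayage, and $\kappa\mapsto E^\kappa$ is a weak Hele-Shaw flow; see \cite{GS}. The next lemma is the corresponding quadrature inequality.

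\begin{lem}\label{quadrature}
Let $E$ be standard, let $\kappa>1$, and let $\phi:\C^+\to[0,1]$ satisfy (i) and (ii) of Definition~\ref{profile}. Then
$$\int_{E^\kappa}\phi\ud m\le\kappa\int_E\phi\ud m,$$
with equality if $P\phi$ is harmonic in $E^\kappa$.
\end{lem}

\begin{proof}
The greatest harmonic minorant of $P\phi$ lies between $0$ and the Poisson kernel $P$. It is therefore a multiple of $P$, and by (ii) it vanishes. So $P\phi$ is the Green potential in $\C^+$ of a positive measure $\beta$. Also $W$ is the Green potential of $(\kappa\one_E-\one_{E^\kappa})/s$. By Fubini's theorem, which (ii) justifies,
$$\pi\int(\kappa\one_E-\one_{E^\kappa})\phi\ud m=\iint\frac{\kappa\one_E-\one_{E^\kappa}}{s}\,P\phi\ud t\ud s=\int W\ud\beta .$$
This is non-negative, and it vanishes if $\beta(E^\kappa)=0$.
\end{proof}

\subsection{The profile of a domain}

For an open set $\Omega\subset\C^+$, let $P\phi_\Omega$ be the regularized reduced function of $P$ on $\C^+\setminus\Omega$. Equivalently, $\phi_\Omega(y)$ is the probability that Brownian motion started at $y$, and conditioned to leave $\C^+$ at $0$, hits $\C^+\setminus\Omega$ \cite{Doob}. The function $P\phi_\Omega$ is superharmonic in $\C^+$ and harmonic in $\Omega$. Also $\phi_\Omega=1$ almost everywhere off $\Omega$, and $\phi_\Omega$ decreases as $\Omega$ grows. If $B_a\subset\Omega$ then $\phi_\Omega\le\phi_{B_a}=\min(1,r^2/a^2)$. Hence $\phi_\Omega$ is a profile when $\Omega$ is standard.

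\begin{lem}\label{coupling}
If $\Omega$ is a monotone domain, then $\phi_\Omega$ is a continuous monotone profile, and it is non-decreasing in $r$.
\end{lem}

\begin{proof}
Every boundary point of $\Omega$ in $\C^+$ lies on a ray contained in the complement. Such a point is regular, which gives continuity.

In the coordinates $(\tau,\theta)$, with $\tau=\log r$, we have $P=e^{-\tau}\sin\theta$. The conditioned motion is thus a time change of the diffusion with generator
$$(\partial_\tau^2-2\partial_\tau)+(\partial_\theta^2+2\cot\theta\,\partial_\theta).$$
Its coordinates are independent, and the folded angle $\min(\theta,\pi-\theta)$ is itself a diffusion. Start two copies at $\tau\ge\tau'$ and $\theta\le\theta'\le\pi/2$. Give them the same increments in $\tau$, and let their folded angles coalesce when they meet. Both orderings persist. The first copy is therefore outside $\Omega$ whenever the second is.
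\end{proof}

\subsection{Preservation of monotonicity}

\begin{Th}\label{preserve}
If $E$ is a monotone domain and $k>1$, then $E^k$ is a monotone domain.
\end{Th}

\begin{proof}
Every monotone domain is an increasing union of monotone domains for which $\ell$ is smooth, and constant near $\theta=0$. We may therefore assume that $E$ is of this kind. Write $W_\kappa$ for the solution of \eqref{Weq}, where $1<\kappa\le k$. It is even in $t$, by uniqueness.

There are four steps. We show that the boundary of $E^\kappa$ is a smooth graph over the angle, compute its velocity, locate a worst failure of monotonicity, and rule it out by a reflection.

(Step 1) Fix $\kappa$ and write $W=W_\kappa$, $\Omega=E^\kappa$. In $E$ the function $W$ is positive and superharmonic, and $\nabla W=0$ wherever $W=0$ in $\C^+$. By Hopf's lemma, $\overline E\cap\C^+\subset\Omega$.

For $\lambda<1$ we have $\lambda E\subset E$, and so $\lambda W(y/\lambda)\le W(y)$. Thus $\Omega$ is star-shaped about $0$ and
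$$Z:=W-y\cdot\nabla W\ge0 .$$
The function $Z$ is harmonic in $\Omega\setminus\overline E$. It is positive there: otherwise it would vanish on a component, and $W/r$ would be a positive constant along a ray up to $\partial\Omega$.

The horizontal slices of $E$ are centred intervals. For $t_0>0$, we compare $W(t,s)$ with $W(2t_0-t,s)$ on $\{t>t_0\}$ by Proposition~\ref{obstacle}(a). This shows that $W$ is non-increasing in $|t|$.

Let $y\in\partial\Omega\cap\C^+$ with $\Re y\ge0$. The set $\{W=0\}$ contains the cone $\{\lambda y+c:\lambda\ge1,\ c\ge0\}$. By Theorem~\ref{regularity}, $\partial\Omega$ is smooth near $y$ and $W$ is smooth up to it from within $\Omega$. Let $\mathbf n$ be the outer normal. The Hessian of $W$ at $y$ is $\mathbf n\mathbf n^\top/s$, so Hopf's lemma for $Z$ gives
\begin{equation}\label{gradZ}
|\nabla Z(y)|=\frac{y\cdot\mathbf n}{s}>0 .
\end{equation}
Consequently $E^\kappa=\{\log r<\ell(\theta,\kappa)\}$, with $\ell$ smooth in $\theta\in(0,\pi)$.

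The function $\ell$ is non-decreasing in $\kappa$, and left continuous in $\kappa$ by Proposition~\ref{obstacle}(b). It is also right continuous, including at $\kappa=1$. Indeed, on a small disc at positive distance from $E^\kappa$, the function $W_{\kappa'}$ tends to zero uniformly as $\kappa'\downarrow\kappa$. Comparison with a small fixed multiple of the squared distance to the centre then shows that $W_{\kappa'}$ vanishes at the centre.

Finally, $E\subset E^\kappa\subset E^k$ and Proposition~\ref{obstacle}(c) show that $\ell(\theta,\kappa)\to\ell(0,1)$ as $\theta\to0$, uniformly in $\kappa$. So $\ell$ extends continuously to $[0,\pi/2]\times[1,k]$, and it takes its minimum value along the whole side $\theta=0$.

(Step 2) Let $u_\kappa$ solve $-\Delta u_\kappa=\one_E/s$ in $E^\kappa$ and vanish elsewhere. It is continuous, since $E^\kappa$ is simply connected and $u_\kappa$ is dominated by the corresponding Green potential in $\C^+$. Write $u=u_\kappa$. We claim that at $y_0=e^{\ell(\theta,\kappa)+i\theta}$ the left derivative of $\ell$ in $\kappa$ is
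\begin{equation}\label{velocity}
\partial_\kappa^-\ell(\theta,\kappa)=a:=\frac{|\nabla u(y_0)|}{|\nabla Z(y_0)|}.
\end{equation}

By \eqref{Weq} and the maximum principle,
$$u_{\kappa-\epsilon}\le\frac{W-W_{\kappa-\epsilon}}{\epsilon}\le u .$$
As $\epsilon\downarrow0$ we have $E^{\kappa-\epsilon}\uparrow\Omega$, and so $u_{\kappa-\epsilon}\uparrow u$. By Dini's theorem the difference quotient tends to $u$ uniformly.

Fix $a'\ne a$ and put $W^\epsilon(y)=e^{-a'\epsilon}W(e^{a'\epsilon}y)$. Then $W^\epsilon=W-a'\epsilon Z+o(\epsilon)$ locally uniformly. Let $(V_1,V_2)=(W_{\kappa-\epsilon},W^\epsilon)$ if $a'>a$, and take the opposite order if $a'<a$. By \eqref{gradZ}, $u/Z\to a$ as $y\to y_0$ in $\Omega$. Hence there is a closed disc $K\subset\C^+\setminus\overline E$, with centre $y_0$ and radius $d$, on which
$$\frac{V_1-V_2}{\epsilon}\longrightarrow\chi\ge cZ\quad\text{uniformly, for some }c>0 .$$
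For small $\epsilon$, both $V_i$ satisfy $\Delta V_i=\one_{V_i>0}/s$ in $K$.

We now use a barrier argument that is standard for the obstacle problem; compare \cite{C98}. Choose $c_0>0$ with $4c_0\le1/s$ on $K$. Since $\chi\ge0$, and $\chi>0$ where $W>0$, there is $C>0$ with $C\chi-W>-c_0d^2/8$ on $K$. For small $\epsilon$ it follows that
$$\Psi:=C\,\frac{V_1-V_2}{\epsilon}-V_2>-\frac{c_0d^2}4\quad\text{on }K .$$
Suppose that $|y_1-y_0|<d/2$ and $V_2(y_1)>0$. The function $\Psi+c_0|y-y_1|^2$ is superharmonic in the interior of $K\cap\{V_2>0\}$ and non-negative on its boundary. So $\Psi(y_1)\ge0$, and we conclude that $V_1\ge V_2$ on the disc of radius $d/2$.

Thus $\ell(\theta,\kappa-\epsilon)\ge\ell(\theta,\kappa)-a'\epsilon$ if $a'>a$, and the reverse inequality holds if $a'<a$. This proves \eqref{velocity}.

Now set $U=\kappa u-W$. It solves $-\Delta U=1/s$ in $\Omega$ and vanishes elsewhere, and $\nabla U=\kappa\nabla u$ on $\partial\Omega\cap\C^+$. Where $\partial_\theta\ell=0$ we have $y_0\cdot\mathbf n=|y_0|$. At such points \eqref{gradZ} and \eqref{velocity} give
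\begin{equation}\label{velocity2}
\kappa\,\partial_\kappa^-\ell(\theta,\kappa)=\sin\theta\;|\nabla U(y_0)| .
\end{equation}

(Step 3) Suppose that $E^k$ is not monotone. For small $\gamma>0$, the function
$$\ell(\theta_1,\kappa)-\ell(\theta_2,\kappa)-\gamma(\kappa-1),\qquad0\le\theta_1\le\theta_2\le\frac\pi2,\quad1\le\kappa\le k,$$
has a positive maximum. Fix a point $(\theta_1,\theta_2,\kappa)$ where it is attained. Then $\kappa>1$ because $E$ is monotone, and $0<\theta_1<\theta_2$ because $\ell$ is minimal at $\theta=0$. Also $\partial_\theta\ell=0$ at both angles; if $\theta_2=\pi/2$ this holds by symmetry.

Let $y_1,y_2$ be the corresponding points of $\partial\Omega$, where $\Omega=E^\kappa$. Maximality in $\kappa$ and \eqref{velocity2} give
\begin{equation}\label{tocontradict}
\sin\theta_1\,|\nabla U(y_1)|>\sin\theta_2\,|\nabla U(y_2)| .
\end{equation}
Both sides are unchanged by a dilation of $\Omega$, so assume $|y_1|=1$ and write $|y_2|=e^{-g}$, with $g>0$. Dropping $\kappa$ from the notation, maximality in the angles gives
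\begin{equation}\label{defect}
\ell(\theta)\le0\ \text{ for }\theta\le\theta_2,\qquad\ell(\theta)\le\ell(\theta')+g\ \text{ for }\theta\le\theta'\le\pi/2 .
\end{equation}
The function $\widetilde U(y)=e^gU(e^{-g}y)$ solves $-\Delta\widetilde U=1/s$ in $e^g\Omega\supset\Omega$ and vanishes elsewhere. In particular $\widetilde U\ge U\ge0$.

(Step 4) Parametrize $\C^+$ by $y=\tanh\frac{\xi+i\eta}2$, with $\xi\in\R$ and $0<\eta<\pi$. Then
$$r^2=\frac{\cosh\xi-\cos\eta}{\cosh\xi+\cos\eta},\qquad\cot\theta=\frac{\sinh\xi}{\sin\eta},\qquad s=\frac{\sin\eta}{\cosh\xi+\cos\eta}.$$
The half disc $B_1$ is $\{\eta<\pi/2\}$. Within it, decreasing $|\xi|$ at fixed $\eta$ decreases $r$, increases the folded angle and increases $s$.

The points $e^{i\theta_j}$ have $\eta=\pi/2$ and $\sinh\xi_j=\cot\theta_j$, so $\xi_1>\xi_2\ge0$. Let
$$\sigma(\xi,\eta)=(\xi_1+\xi_2-\xi,\eta),\qquad O=\Omega\cap\{\xi>(\xi_1+\xi_2)/2\}.$$
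The map $\sigma$ is a reflection in a hyperbolic geodesic. It therefore commutes with the hyperbolic Laplacian $s^2\Delta$, and it stretches lengths at $y$ by the factor $\Im\sigma(y)/\Im y$. It sends $y_1$ to $e^{i\theta_2}=e^gy_2$.

On $O$ we have $\cot\theta>\sinh\xi_2$, so $\theta<\theta_2$. The first part of \eqref{defect} gives $O\subset B_1$. Since $\sigma$ decreases $|\xi|$ on $O$, the second part of \eqref{defect} gives $\sigma(O)\subset e^g\Omega$. Hence on $O$,
$$-s^2\Delta(\widetilde U\circ\sigma)=\Im\sigma(y)\ \ge\ s=-s^2\Delta U .$$
At each point of $\partial O$, either $U=0$ or $\sigma(y)=y$. The maximum principle yields $\widetilde U\circ\sigma\ge U$ in $O$. Both functions vanish at $y_1$, and $O$ coincides with $\Omega$ near that point. Comparing normal derivatives there,
$$|\nabla U(y_1)|\le\frac{\sin\theta_2}{\sin\theta_1}\,|\nabla\widetilde U(e^gy_2)|=\frac{\sin\theta_2}{\sin\theta_1}\,|\nabla U(y_2)| .$$
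This contradicts \eqref{tocontradict}.
\end{proof}

\section{The inequality for general profiles}\label{sec:general}

Fix $k>1$. For a standard set $E$, let $J(E)=L(E^k)-L(E)$ be its gain in mean logarithmic radius under expansion. We first estimate how $L(E^k)$ changes when $E$ is enlarged.

\begin{lem}\label{increments}
Let $E\subset F$ be standard sets. Let $\phi:\C^+\to[0,1]$ satisfy (i) and (ii) of Definition~\ref{profile}, with $P\phi$ harmonic in $F^k$. Then
$$k\int_{F\setminus E}\phi\ud m\ \le\ L(F^k)-L(E^k)\ \le\ k\int_{F\setminus E}\phi_{E^k}\ud m .$$
\end{lem}

\begin{proof}
The middle term is $m(F^k\setminus E^k)$. The equality case of Lemma~\ref{quadrature}, for both $E$ and $F$, shows that the left term equals $\int_{F^k\setminus E^k}\phi\ud m$. This gives the first inequality. For the second, apply that lemma to $\phi_{E^k}$. It is an equality for $E$ and an inequality for $F$, and $\phi_{E^k}=1$ almost everywhere on $F^k\setminus E^k$.
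\end{proof}

\begin{Th}\label{gain}
Every standard set $E$ satisfies $J(E)\ge\frac12\log k-\delta_k$.
\end{Th}

\begin{proof}
We begin with an elementary observation. For any profile $\psi$ and any standard set $F$,
\begin{equation}\label{split}
\cH(\psi)\le\int_F\psi\ud m-L(F),
\end{equation}
with equality if $\psi=1$ almost everywhere off $F$.

(Step 1) Suppose that $E$ is a monotone domain. By Theorem~\ref{preserve} and Lemma~\ref{coupling}, $\phi=\phi_{E^k}$ is a monotone profile. By \eqref{split} and Lemma~\ref{quadrature},
$$\cH(\phi)=k\int_E\phi\ud m-L(E^k),\qquad\cH(\min(1,k\phi))\le k\int_E\phi\ud m-L(E).$$
Subtracting and applying Proposition~\ref{monotonecase} proves the theorem in this case.

(Step 2) We construct a family of comparison sets. Define
$$D_0=B_1,\qquad\phi_j=\phi_{D_j^k},\qquad D_{j+1}=D_j\cup\{k\phi_j<1\}.$$
By Theorem~\ref{preserve}, Lemma~\ref{coupling} and induction, every $D_j$ is a monotone domain. Let $D=\bigcup D_j$ and $\Omega=\bigcup D_j^k$. These sets are open and star-shaped, and may be unbounded.

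Let $\phi_\infty$ be the decreasing limit of the $\phi_j$. It is non-decreasing in $r$, it is at most $r^2$, and it is at least $1/k$ off $D$. The function $P\phi_\infty$ is harmonic in $\Omega$, and agrees almost everywhere with a superharmonic function. So $\phi_\infty$ and its dilates may be used in Lemma~\ref{increments}.

For $y\notin D$, let $\hat y$ be the point at which the ray from $0$ through $y$ leaves $D$. We have
\begin{equation}\label{leftlimit}
\lim_{q\downarrow1}\phi_\infty(\hat y/q)\ge1/k .
\end{equation}
If $\hat y\in\Omega$, this follows by continuity. Otherwise the ray $\Gamma=\{\lambda\hat y:\lambda\ge1\}$ misses $\Omega$. Then $\phi_\infty\ge\phi_{\C^+\setminus\Gamma}$, and the latter function tends to one at $\hat y$.

(Step 3) Let $E$ be any standard set. As $J$ is invariant under dilation, we may assume $B_1\subset E$. We show that $J(E)\ge J(E\cap D)$.

Fix $q>1$ and let $F_i=E\cap q^iD$. Then $F_0=E\cap D$, and $F_i=E$ for large $i$. Since expansion commutes with dilations and bounded increasing unions, $F_{i+1}^k\subset q^{i+1}\Omega$. Apply the first inequality of Lemma~\ref{increments} to $F_i\subset F_{i+1}$, with the function $\phi_\infty(y/q^{i+1})$. On $F_{i+1}\setminus F_i$ this function is at least $\phi_\infty(\hat y/q)$. Summing over $i$,
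$$L(E^k)-L(F_0^k)\ge k\int_{E\setminus D}\phi_\infty(\hat y/q)\ud m(y).$$
Let $q\downarrow1$. By \eqref{leftlimit}, the limit of the right side is at least $m(E\setminus D)=L(E)-L(F_0)$. This proves the claim.

(Step 4) Put $F=E\cap D$, so that $F=F\cup D_0$. On $D_{j+1}\setminus D_j$ we have
$$\phi_{(F\cup D_j)^k}\le\phi_j<1/k.$$
The second inequality of Lemma~\ref{increments} therefore gives $J(F\cup D_{j+1})\le J(F\cup D_j)$. Hence, for every $j$,
$$J(E)\ \ge\ J(F)\ \ge\ J(F\cup D_j)\ \ge\ J(D_j)-m(F\setminus D_j).$$
Step 1 applies to $D_j$. Finally $m(F\setminus D_j)\to0$, because $F\subset D$ and $m(F\setminus D_0)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{core}]
The case $k=1$ is trivial, as $\delta_1=0$. For $k>1$, the set $E=\{k\phi<1\}$ is standard. By \eqref{split} and Lemma~\ref{quadrature},
$$\cH(\min(1,k\phi))=k\int_E\phi\ud m-L(E),\qquad\cH(\phi)\le k\int_E\phi\ud m-L(E^k).$$
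Thus $\cH(\min(1,k\phi))-\cH(\phi)\ge J(E)$, and Theorem~\ref{gain} completes the proof.
\end{proof}

\section{Free additive convolution}\label{sec:add}

We now prove the statements about \eqref{epi} in Theorem~\ref{main}. The weights below are used as in Lieb's form of the classical inequality \cite{Lieb}. The reduction of a sum to powers of its summands parallels the use of H\"older's inequality in Ball's cube slicing theorem \cite{Ball}.

\subsection{Tame measures}

Let $\mu_1,\dots,\mu_n$ be tame, and let $\lambda_i\ge0$ have sum one. In the weighted sums below we omit the indices with $\lambda_i=0$. By Proposition~\ref{subadd} and the concavity of $\min(1,\cdot)$,
$$\phi_{\mu_1\bxp\cdots\bxp\mu_n}\ \ge\ \min\Bigl(1,\sum\phi_{\mu_i}\Bigr)\ \ge\ \sum\lambda_i\min\bigl(1,\phi_{\mu_i}/\lambda_i\bigr)$$
almost everywhere. The functional $\cH$ is increasing and affine. Proposition~\ref{entropyformula} and Theorem~\ref{core} therefore give
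\begin{equation}\label{lieb}
h(\mu_1\bxp\cdots\bxp\mu_n)\ \ge\ \sum\lambda_i\Bigl(h(\mu_i)-\tfrac12\log\lambda_i-\delta_{1/\lambda_i}\Bigr).
\end{equation}

\subsection{Measures with finite variance}

Entropy is upper semicontinuous along weakly convergent sequences with bounded second moments. Indeed, $h(\mu)$ equals $\log2+\int|x|\ud\mu$ minus the relative entropy of $\mu$ with respect to $\frac12e^{-|x|}\ud x$, and relative entropy is weakly lower semicontinuous.

Given $\mu$ with finite variance, condition it on $[-j,j]$. Then convolve it classically with a smooth probability density supported in $[-1/j,1/j]$. The resulting measures $\mu^{(j)}$ are tame, converge weakly to $\mu$ and have bounded second moments. They also satisfy $\liminf h(\mu^{(j)})\ge h(\mu)$: when $h(\mu)$ is finite the entropies of the conditioned measures converge to it, and classical convolution does not decrease entropy.

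Free convolution is weakly continuous \cite{BV}, and it adds means and variances. Hence \eqref{lieb} extends to all measures with finite variance. If $\sum N(\mu_i)=0$ there is nothing to prove. Otherwise take $\lambda_i=N(\mu_i)/\sum_lN(\mu_l)$. Then
$$h(\mu_1\bxp\cdots\bxp\mu_n)\ge\tfrac12\log\sum N(\mu_i)-\sum\lambda_i\delta_{1/\lambda_i}>\tfrac12\log\sum N(\mu_i)-\delta,$$
which is \eqref{epi} with strict inequality.

\subsection{Sharpness}

By the free central limit theorem \cite{Maassen}, the dilation of $\mu_G^{\bxp n}$ by $n^{-1/2}$ converges weakly to $\mu_S$. It has variance one, so upper semicontinuity gives
\begin{equation}\label{sharp}
\limsup_{n\to\infty}\frac{N(\mu_G^{\bxp n})}{nN(\mu_G)}\le\frac{N(\mu_S)}{N(\mu_G)}=\frac{4\pi^2/e}{2\pi e}=\frac{2\pi}{e^2}.
\end{equation}
Thus the constant in \eqref{epi} cannot be increased.

\begin{remark}
The constant one fails even for two summands, since it would extend to every $n$ by induction and contradict \eqref{sharp}.
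\end{remark}

\section{Free compression}\label{sec:comp}

Let $k=1/\alpha$. Comparing $R$-transforms shows that $\alpha\bxd\mu$ is the dilation of $\mu^{\bxp k}$ by $\alpha$. Hence $N(\alpha\bxd\mu)=\alpha^2N(\mu^{\bxp k})$. For tame $\mu$, Propositions~\ref{entropyformula} and~\ref{subadd} and Theorem~\ref{core} give
$$h(\mu^{\bxp k})\ge h(\mu)+\tfrac12\log k-\delta_k .$$
The map $\mu\mapsto\mu^{\bxp k}$ multiplies the mean, the variance and the $R$-transform by $k$. It is weakly continuous by the continuity theorem of \cite{BV}. The approximation in Section~\ref{sec:add} therefore extends the last inequality to every $\mu$ with finite variance.

Since $\delta_k<\delta$, this proves \eqref{epicomp}, strictly when $N(\mu)>0$. Sharpness follows from \eqref{sharp} with $\alpha=1/n$. The proof of Theorem~\ref{main} is complete.

\begin{remark}
The case $\mu=\mu_G$ says that every free compression of the Gaussian has strictly larger entropy than the semicircle with the same variance.
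\end{remark}

\section{Extensions}

The following questions are not settled here.
\begin{itemize}
\item The best constant for a fixed number of summands, or for a fixed compression factor. Inequality \eqref{lieb} improves on \eqref{epi} for given weights, but we do not claim that $\delta_k$ is optimal.
\item R\'enyi entropies of order $1<p<\infty$. The natural candidate for the best constant is the R\'enyi entropy power of $\mu_S$ divided by its maximum over measures of variance one. Our proof uses the identity \eqref{exact}, which is special to the Gaussian.
\item An analogue for free multiplicative convolution, with the entropy of the logarithm of a positive variable in place of $h$.
\end{itemize}

\appendix

\section{Properties of the Cauchy transform of the Gaussian}

We recall the classical formulae. The Cauchy transform $G$ of $\mu_G$ extends from $\C^-$ to an entire function satisfying $G'=1-zG$. For real $x$,
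\begin{equation}\label{dawson}
G(x)=e^{-x^2/2}\Bigl(\int_0^xe^{u^2/2}\ud u+i\sqrt{\pi/2}\Bigr).
\end{equation}
As $z\to\infty$ in $\C^-\cup\R$, we have $G(z)=z^{-1}+z^{-3}+3z^{-5}+O(z^{-7})$. In particular $G$ maps $\C^-\cup\R$ into $\C^+$.

\begin{propo}\label{gaussfacts}
The function $T=z-1/G=-G'/G$ is bounded and continuous on $\C^-\cup\R$. It is the Cauchy transform of a symmetric probability measure with variance $2$ and density $P(G(x))/\pi>0$. If $\Re z\ge0$ and $\Im z\le0$, then $\Re G(z)\ge0$ and $\Re T(z)\ge0$.
\end{propo}

\begin{proof}
Every Cauchy transform satisfies $\Im(1/G)\le\Im z$ on $\C^-$, so $\Im T\ge0$. The expansion of $G$ gives $T=z^{-1}+2z^{-3}+O(z^{-5})$. Hence $T$ is the Cauchy transform of a probability measure with density $\Im T(x)/\pi=P(G(x))/\pi$. This density is even and rapidly decaying, and the expansion gives its variance.

The functions $\Re G$ and $\Re T$ are bounded and harmonic in the quadrant, and they vanish on the imaginary axis. It remains to check their signs for real $x\ge0$. For $\Re G$ this is clear from \eqref{dawson}. Next,
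$$\Bigl(\int_0^xe^{u^2/2}\ud u\Bigr)^2+\frac\pi2=2\int_0^1\frac{e^{x^2(1+v^2)/2}}{1+v^2}\ud v,$$
because the two sides agree at $0$ and have the same derivative. Therefore
$$|G(x)|^2=2\int_0^1\frac{e^{-x^2(1-v^2)/2}}{1+v^2}\ud v$$
is decreasing for $x\ge0$, and $\Re T=-(\log|G|)'\ge0$.
\end{proof}

\section{Properties of the obstacle problem}

Let $\cG f$ denote the Green potential of $f$ in $\C^+$, normalized by $-\Delta\cG f=f$. If $E$ is standard, then $\cG(\one_E/s)$ is continuous on $\C^+\cup\R$ and vanishes on $\R$. The Green function is at most $ss'/(\pi|y-y'|^2)$, so
\begin{equation}\label{greenbound}
\cG(\one_E/s)(y)\le\frac{s\,\operatorname{area}(E)}{\pi\operatorname{dist}(y,E)^2}.
\end{equation}
The next facts are routine. We give the proof because the weight $1/s$ is singular on the real axis.

\begin{propo}\label{obstacle}
Let $E$ be standard and $\kappa>1$. There is a unique continuous, compactly supported $W=W_{E,\kappa}\ge0$ on $\C^+\cup\R$ that vanishes on $\R$, is positive almost everywhere on $E$, and satisfies \eqref{Weq}. It is $C^1$ in $\C^+$ and positive in the interior of $E$. Moreover:
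\begin{enumerate}
\item[(a)] Let $O\subset\C^+$ be open and let $V\ge0$ be continuous on $\overline O$. If $\Delta V\le(1-\kappa\one_E)/s$ in $O$ and $V\ge W$ on $\partial O$, then $V\ge W$ in $O$.
\item[(b)] $W_{\lambda E,\kappa}(y)=\lambda W_{E,\kappa}(y/\lambda)$. Put $W_{E,1}=0$. For standard sets $E\subset F$ and $1\le\kappa\le\kappa'$,
$$0\le W_{F,\kappa'}-W_{E,\kappa}\le\cG\bigl((\kappa'\one_F-\kappa\one_E)/s\bigr).$$
\item[(c)] $W$ vanishes near each point of $\R\setminus\overline E$.
\end{enumerate}
\end{propo}

\begin{proof}
Let $E\subset B_b$. On the box $(-M,M)\times(0,2\kappa b)$, minimize
$$\iint\Bigl(\tfrac12|\nabla W|^2+\frac{1-\kappa\one_E}{s}\,W\Bigr)\ud t\ud s$$
over non-negative $W\in H^1_0$. The linear term is continuous by Hardy's inequality, so there is a minimizer. By the interior theory of the obstacle problem \cite[Chapter 1]{Friedman}, its second derivatives are locally in $L^q$ for every finite $q$. It satisfies $\Delta W\le(1-\kappa\one_E)/s$, with equality where $W>0$.

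Since $\Delta W=0$ almost everywhere on $\{W=0\}$, this set meets $E$ in a null set. That gives \eqref{Weq} in the box. In the interior of $E$ the function $W$ is superharmonic, hence positive. The maximum principle bounds $W$ by the Green potential of $\kappa\one_E/s$ in the box, and hence by $\kappa\cG(\one_E/s)$. In particular $W$ is continuous up to the boundary.

To prove (a), note that $W>0$ on the bounded open set $O\cap\{W>V\}$. So $W-V$ is subharmonic there and vanishes on the boundary, and the set is empty. This argument also applies within the box.

We use it to bound the support. The function
$$V(s)=\int_{\min(s,\kappa b)}^{\kappa b}(s'-s)\,\frac{1-\kappa\one_{s'<b}}{s'}\ud s'$$
is non-negative: it is clearly so for $s\ge b$, and it is concave on $(0,b)$ with $V(0)=0$. By (a), $W=0$ for $s\ge\kappa b$. Next compare $W$ with $s(t-t_0)^2/(2\kappa^2b^2)$ on $(t_0-b,t_0+b)\times(0,\kappa b)$. By \eqref{greenbound}, this is permitted once $|t_0|$ exceeds a bound independent of $M$. So $W=0$ on two vertical lines $t=\pm t_0$, and also beyond them by comparison with zero. For large $M$, extension by zero now gives the required function.

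Uniqueness and (b) follow from (a).

For (c), let $t_0\in\R\setminus\overline E$. By \eqref{greenbound}, $W\le Cs$ on a box $|t-t_0|\le d$, $s\le d$ that misses $\overline E$. Choose $d'\le d$ with $4Cd'^2\le d^2$. With $\Phi_\epsilon$ as in \eqref{Phi}, choose $\epsilon$ so small that $\Phi_\epsilon(d')\ge2Cd'$. On $|t-t_0|<d$, $s<d'$, part (a) gives
$$W\le\frac{C}{d^2}\,s(t-t_0)^2+\frac12\Phi_\epsilon(s).$$
Thus $W(t_0,s)=0$ for $s\le\epsilon$. The constants can be chosen locally uniformly in $t_0$.
\end{proof}

We also use the following regularity theorem; see \cite[Chapter 2]{Friedman} for an exposition.

\begin{Th}[Caffarelli \cite{C77}, Kinderlehrer and Nirenberg \cite{KN}]\label{regularity}
Let $W\ge0$ solve $\Delta W=f\one_{W>0}$ in a disc, where $f$ is smooth and positive. Let $y$ be a point of $\partial\{W>0\}$ in the disc at which $\{W=0\}$ has positive Lebesgue density. Then near $y$ the set $\partial\{W>0\}$ is a smooth curve, and the restriction of $W$ to $\{W>0\}$ is smooth up to this curve.
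\end{Th}

\end{document}
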